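# Optimal Regret for Conversational Contextual Bandits with a Finite Catalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender learns from the rewards of recommended items and from occasional answers about key-terms. Wang et al. (2023) bounded its regret by $O(\sqrt{T(d\log T+\log(1/\delta))/(b\lambda)})$ plus a burn-in term, where $b$ is the conversation rate and $\lambda\le 1/d$ measures key-term coverage. In the same model, with a catalog of $N$ items and adaptively chosen available items, we give an algorithm with regret
$$O\Big(\sqrt{T\min\{\log N,d\}/(b\lambda)}+\sqrt{dT\log(1/\delta)}\Big).$$
For polynomial-size catalogs, this saves a factor of nearly $\sqrt d$. We prove that the bound is minimax optimal up to a constant factor, for large $d$, when $N\ge d^5$, $T\ge d^2$ and $\log^4N/(bd\lambda)^3\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The same construction forces regret $\Omega(d^{2/3}\sqrt T)$ on a polynomial-size catalog when conversations are absent. Conversations therefore reduce the minimax regret by a polynomial factor, even when the environment sees every answer.

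## 1 Introduction

In conversational contextual bandits (Zhang et al. 2020), items form a known catalog of $N$ vectors in $\mathbb R^d$. In each round the agent recommends an item from an available subset, which we call the *menu*. It also asks, on average, $b\le1$ questions per round about key-terms such as genres or topics. The main theorem of Wang et al. (2023, Theorem 3) gives their algorithm ConLinUCB-BS the guarantee
$$R(T)=O\Bigg(\sqrt{\frac{T\,(d\log T+\log(1/\delta))}{b\lambda_{\mathcal B}}}+\frac{\log(d/(\lambda_{\mathcal B}\delta))}{b\lambda_{\mathcal B}^2}\Bigg)\tag{1}$$
with probability $1-\delta$. Here $\lambda_{\mathcal B}\le1/d$ is the smallest eigenvalue of the key-term design. Their proof allows menus that react to past feedback.

This guarantee has three limitations. (a) It pays $d\log T$ however small the catalog is. (b) It pays for confidence at the conversational rate $1/(b\lambda_{\mathcal B})$, although rewards arrive in every round. (c) It does not say whether its dependence on $b$ and $\lambda_{\mathcal B}$ is necessary.

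We address (a) and (b) with an algorithm, ConEns, that gives the two kinds of feedback separate jobs.

- Answers are collected on a fixed schedule, so the menus cannot bias them. They produce an ensemble of randomly perturbed estimates.
- Rewards are used only to compete with the best member of the ensemble. Even when the answers are unusually noisy, some member is accurate on the whole catalog.

We address (c) with a lower bound. An environment restricted to a fixed catalog cannot create new items that align with the agent's errors. We show that it can still choose among variants of the existing items so that the agent's errors cancel the signal pointing to the best item.

Our results are as follows.

- **Upper bound.** ConEns replaces $d\log T$ in (1) by $\min\{\log N,d\}$, frees the confidence term of $b$ and $\lambda_{\mathcal B}$, and removes the burn-in (Theorem 3).
- **Optimality.** The bound is tight up to constants, jointly in $d,T,N,b,\lambda_{\mathcal B}$ and $\delta$, over a polynomially wide range of conversation rates (Corollary 5).
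- **The value of conversations.** Take $N=d^5$, $\lambda_{\mathcal B}\asymp1/d$ and constant $\delta$. The minimax regret is $\Theta(\sqrt{dT\log d})$ for constant $b>0$, and $\Omega(d^{2/3}\sqrt T)$ for $b=0$ (Theorem 4).

## 2 Related Work

Zhang et al. (2020) introduced the model and proved regret $O(d\sqrt T\log T)$. Wang et al. (2023) obtained (1), which is $O(d\sqrt{T\log T})$ at best. Li, Liu and Lui (2024) treat arm sets that never change. Zou, Zeng and Zuo (2026) treat generalized linear feedback, with bounds of order $d\sqrt T$ up to logarithms.

Liu et al. (2025) state a lower bound $\Omega(\sqrt{dT})$ and upper bounds $O(\sqrt{dT\log T})$. The upper bounds need the smallest eigenvalue of the design to grow at a dimension-free rate. This takes either perturbed key-terms of norm about $\sqrt d$ or about $d$ questions per round. Neither is available in the present model, where $b\lambda_{\mathcal B}\le1/d$.

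Without conversations, menus fixed in advance admit regret $\sqrt{dT}$ times logarithms of $N$ and $T$ (Chu et al. 2011). Adaptive covariates make estimation harder (Lattimore 2023). For adaptive menus of polynomial size at least $d$, Jin (2026) showed that the minimax expected regret is $\tilde\Theta(d^{3/4}\sqrt T)$. For polynomial catalogs, this is the best earlier guarantee we know of in our setting, and Theorem 3 improves it polynomially whenever $1/(b\lambda_{\mathcal B})\le d^{3/2-\varepsilon}$. Jin's lower bound draws new vectors from a continuum, so it does not apply to a polynomial-size catalog.

Our upper bound uses several known ideas. Gaussian-width bounds for fixed designs appear in Katz-Samuels et al. (2020) and Chandak et al. (2026). A greedy rule and a union bound on a fixed design already give $O(\sqrt{T\log(N/\delta)/(b\lambda_{\mathcal B})})$. The ensemble is what yields the optimal confidence term and the tolerance of poorly covered directions. Perturbed ensembles go back to Lu and Van Roy (2017), and Jin (2026) also aggregates corrected estimates. Lemma 2 adapts Bartlett et al. (2008), Bubeck, Cesa-Bianchi and Kakade (2012), and Zimmert and Lattimore (2022).

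Our lower bound shares three devices with Jin (2026): a hidden good arm that leaves the law of the menu unchanged, a budget of posterior precision, and a product of orthogonal copies. Hiding an arm among nearly orthogonal vectors comes from work on misspecification (Du et al. 2020; Lattimore, Szepesvári and Weisz 2020), and our vectors are a rotated version of DeVore's (2007). The new step produces the required "misspecification" inside an exactly linear model on a fixed catalog, in the presence of key-term queries. The confidence lower bound is a standard change of measure, as in Gerchinovitz and Lattimore (2016).

## 3 Problem Settings

The catalog $\mathcal A$ has at most $N$ arms, with known unit features $x_a\in\mathbb R^d$. The preference vector $\theta^*$ is unknown and satisfies $\|\theta^*\|\le1$.

A known graph $(\mathcal A,\mathcal K,W)$ links arms to key-terms. Its weights are nonnegative, with $\sum_k w_{a,k}=1$ and $\sum_a w_{a,k}>0$. Key-term $k$ has feature $\tilde x_k=\sum_aw_{a,k}x_a/\sum_aw_{a,k}$.

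Round $t$ has three steps.

1. The environment announces a nonempty menu $\mathcal A_t\subseteq\mathcal A$. The menu may depend on $\theta^*$, on the entire past including all answers, and on the environment's own randomness.
2. The agent asks about $\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ key-terms, where $b\in[0,1]$. The answer for $k$ is $\tilde x_k^\top\theta^*+\tilde\epsilon_t$.
3. The agent picks $a_t\in\mathcal A_t$ and receives $r_t=x_{a_t}^\top\theta^*+\epsilon_t$.

Each noise variable is centered and 1-sub-Gaussian given everything that precedes it. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}x_a^\top\theta^*-x_{a_t}^\top\theta^*\Big).$$
Wang et al. also take $r_t\in[0,1]$. Our upper bound does not need this, and our lower bounds use rewards in $\{0,1\}$.

As in their paper, the key-term features span $\mathbb R^d$. We fix a barycentric spanner $\mathcal B$, that is, $d$ key-terms whose features generate every $\tilde x_k$ with coefficients in $[-1,1]$. Let
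$$\Sigma=\frac1d\sum_{k\in\mathcal B}\tilde x_k\tilde x_k^\top$$
have eigenvalues $\lambda_{\mathcal B}=\lambda_1\le\dots\le\lambda_d$. Since $\operatorname{tr}\Sigma\le1$, we have $0<\lambda_{\mathcal B}\le1/d$.

**Definition 1 (Minimax regret).** For given $d,N,T,b,\lambda,\delta$, let $\mathfrak R$ be the infimum of all $\rho$ with the following property. For every graph with at most $N$ arms and $\lambda_{\mathcal B}\ge\lambda$, some agent ensures $\mathbb P(R(T)>\rho)\le\delta$ for every $\theta^*$, menu rule and noise law.

Throughout, $c$ and $C$, with or without subscripts, are positive universal constants.

## 4 Algorithms and Theoretical Analysis

We describe the two parts of ConEns and then state the upper and lower bounds. The algorithm assumes $b>0$ and does not need to know $T$.

### 4.1 Building an Ensemble from Key-term Feedback

ConEns takes a confidence $\delta$ and a level $\ell\ge\lambda_{\mathcal B}$. The basic choice is $\ell=\lambda_{\mathcal B}$. A larger level treats the directions with eigenvalue below $\ell$ as poorly covered.

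Let $\Sigma_\ell$ be $\Sigma$ with each eigenvalue $\lambda_i$ replaced by $\max\{\lambda_i,\ell\}$. For $g\sim\mathcal N(0,I_d)$, define
$$w_\ell=\mathbb E\max_{a\in\mathcal A}|x_a^\top\Sigma_\ell^{-1/2}g|,\qquad H_\ell=\sum_{i:\lambda_i<\ell}\log\frac{e\ell}{\lambda_i},\qquad\Gamma=H_\ell+\log\frac{20}\delta .$$
The Gaussian maximal inequality and $\mathbb E\|g\|\le\sqrt d$ give
$$w_\ell\le\sqrt{\min\{2\log(2N),d\}/\ell}.\tag{2}$$

The agent asks the key-terms of $\mathcal B$ in cyclic order. Epoch $j\ge0$ consists of the rounds $2^j\le t<2^{j+1}$. It is *idle* if $2^j<\max\{d/b,64d\Gamma\}$, and then the agent recommends arbitrary arms.

In any other epoch, let $\hat\theta_j$ be the least-squares estimate from the first $n_j=d\lfloor b2^j/d\rfloor\ge b2^j/2$ answers. Their design matrix is $n_j\Sigma$. With fresh independent $g_i\sim\mathcal N(0,I_d)$, the ensemble is
$$\theta_{j,i}=\hat\theta_j+(n_j\Sigma)^{-1/2}g_i,\qquad 1\le i\le\exp\big(C_1(\Gamma+2\log(j+1))\big),\tag{3}$$
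where $C_1$ is the constant of Lemma 1.

### 4.2 Selecting Arms with Arm-level Feedback (ConEns)

Within an epoch, each member recommends its greedy arm, and exponential weights combine the recommendations. The prior weight $i^{-2}$ makes the cost of competing with member $i$ depend on $i$ and not on the ensemble size.

> **Algorithm 1: ConEns in a non-idle epoch $j$**
>
> Form the ensemble (3). Set $\eta=\sqrt{\Gamma/(d2^j)}\le1/(8d)$ and all scores $G(i)=0$. In each round $t$:
>
> 1. Let $x_{t,i}$ maximize $x^\top\theta_{j,i}$ over the menu, and set $q_t(i)\propto i^{-2}e^{G(i)}$.
> 2. Find a distribution $\nu_t$ on the menu such that $xx^\top\preceq2d\,\mathbb E_{y\sim\nu_t}[yy^\top]$ for every $x$ in the menu.
> 3. With probability $4\eta d$, play $x_t\sim\nu_t$. Otherwise draw $i\sim q_t$ and play $x_t=x_{t,i}$.
> 4. Let $A_t$ be the second-moment matrix of this mixture, $A_t^+$ its pseudoinverse, and $v_t(x)=x^\top A_t^+x$.
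> 5. Observe $r_t$, and add $\eta\,x_{t,i}^\top A_t^+x_t\,r_t+3\eta^2v_t(x_{t,i})$ to each $G(i)$.

The distribution $\nu_t$ is a 2-approximate G-optimal design. It exists by the theorem of Kiefer and Wolfowitz (1960) and can be computed in polynomial time. For $\ell=\lambda_{\mathcal B}$ we have $H_\ell=0$, so each round takes time polynomial in $d$, $|\mathcal A_t|$, $\log t$ and $1/\delta$.

### 4.3 Theoretical Analysis

All proofs are in the Appendix. The first lemma shows that higher confidence costs a larger index in the ensemble but no accuracy. In its statement, the sequence (3) is extended to all $i\ge1$.

**Lemma 1.** Fix a non-idle epoch $j$ and $u\ge1$. With probability at least $1-3e^{-u}$, some $i\le e^{C_1(H_\ell+u)}$ satisfies
$$\max_{a\in\mathcal A}|x_a^\top(\theta_{j,i}-\theta^*)|\le\frac{C_1w_\ell}{\sqrt{b2^j}}.$$

The second lemma bounds the cost of competing with that member.

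**Lemma 2.** Fix a non-idle epoch $j$, an integer $n\le2^j$ and $u\ge1$. With probability at least $1-3e^{-u}$, the first $n$ rounds of the epoch satisfy, for all members $i$,
$$\sum_t(x_{t,i}-x_t)^\top\theta^*\le\frac{2u+2\log(2i^2)}\eta+32\eta dn+\sqrt{2nu}.$$

Together they give the regret bound.

**Theorem 3.** For all $T\ge1$, $\delta\in(0,1)$ and $\ell\ge\lambda_{\mathcal B}$, with probability at least $1-\delta$, ConEns satisfies
$$R(T)\le C\Big(w_\ell\sqrt{T/b}+\sqrt{dT\,(H_\ell+\log(2/\delta))}+\min\{T,d/b\}\Big).\tag{4}$$
In particular, $\ell=\lambda_{\mathcal B}$ gives
$$R(T)\le C\Bigg(\sqrt{\frac{T\min\{\log(2N),d\}}{b\lambda_{\mathcal B}}}+\sqrt{dT\log\frac2\delta}\Bigg).\tag{5}$$

Since $d\le1/(b\lambda_{\mathcal B})$, bound (5) is never of larger order than (1). Its first term is smaller by a factor $\sqrt{d\log T/\min\{\log(2N),d\}}$. Its confidence term is smaller by a factor $(bd\lambda_{\mathcal B})^{-1/2}$.

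Bound (4) gains more when a few directions are poorly covered. For $k\le d/2$, we have $\lambda_{k+1}\le2/d$, and the level $\ell=\lambda_{k+1}$ gives
$$R(T)\le C\Bigg(\sqrt{\frac{T\log(2N)}{b\lambda_{k+1}}}+\sqrt{dT\Big(k\log\frac{e\lambda_{k+1}}{\lambda_{\mathcal B}}+\log\frac2\delta\Big)}\Bigg).$$
The smallest eigenvalue now appears only inside a logarithm.

The first term of (5) makes no use of rewards, although they outnumber answers when $b$ is small. The next theorem shows that, over a wide range, no use of rewards can reduce it.

**Theorem 4.** There is a universal $d_0$ such that the following hold for all $d\ge d_0$, $N\ge d^5$, $T\ge d^2$, $b\in[0,1]$, $\lambda\in(0,1/d]$ and $\delta\in(0,1/4]$.

1. With the convention $1/0=\infty$,
$$\mathfrak R\ge c\sqrt{T\min\{1/(b\lambda),\,d^{4/3}\}}.$$
2. Let $\varepsilon\in(0,1)$. If $d$ is large enough in terms of $\varepsilon$ and $\log^4N/(bd\lambda)^3\le d^{1-\varepsilon}$, then
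$$\mathfrak R\ge c\sqrt{\frac{\varepsilon\,T\log N}{b\lambda}}.$$
3. $\mathfrak R\ge c\min\{T,\sqrt{dT\log(1/\delta)}\}$.

These bounds remain valid if the agent may ask its $\lfloor bT\rfloor$ questions in any rounds it likes.

Combining Theorem 4 with (5) and $R(T)\le2T$ determines the minimax regret.

**Corollary 5.** Under the conditions of Theorem 4(2), with constants depending only on $\varepsilon$,
$$\mathfrak R\asymp\min\Bigg\{T,\ \sqrt{\frac{T\log N}{b\lambda}}+\sqrt{dT\log\frac1\delta}\Bigg\}.$$

The environments in parts 1 and 2 use $\theta^*$ and past feedback to choose menus, as (1) permits. Some adaptivity is necessary, since menus fixed in advance admit regret $\sqrt{dT}$ up to logarithms.

## 5 Conclusion

We improved the main regret bound of Wang et al. (2023) in their own model and proved that the new bound is optimal over a polynomially wide range of parameters. The results are theoretical, and we have not optimized the constants.

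Some ranges remain open. For polynomial catalogs with $1/(b\lambda)>d^{4/3}$, our lower bound stays at $d^{2/3}\sqrt T$. There, the better of (5) and Jin's bound gives $\tilde O(\sqrt T\min\{(b\lambda)^{-1/2},d^{3/4}\})$, and we do not close this gap. We also do not prove optimality when $\log N\ge d^{1/4}$.

# Appendix

## A Proof of Lemma 1

We use the tail form of Talagrand's comparison theorem (Vershynin 2018, Sections 8.5–8.6). Suppose $\mathbb Ee^{z^\top\xi}\le e^{\|z\|^2/2}$ for all $z$. Then for every bounded symmetric set $Z$ and $u\ge1$, with probability at least $1-e^{-u}$,
$$\sup_{z\in Z}z^\top\xi\le C_0\Big(\mathbb E\sup_{z\in Z}z^\top g+\sqrt u\,\sup_{z\in Z}\|z\|\Big).\tag{6}$$

Write $w=w_\ell$, $H=H_\ell$ and $\xi=(n_j\Sigma)^{1/2}(\theta^*-\hat\theta_j)$. The question schedule is deterministic. Hence $z^\top\xi$ is a combination of answer noises with deterministic coefficients whose squares sum to $\|z\|^2$. By the tower rule, $\xi$ satisfies the hypothesis of (6).

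Put $\|y\|_*=\max_a|x_a^\top\Sigma^{-1/2}y|$. The quantity to be bounded is $\|g_i-\xi\|_*/\sqrt{n_j}$.

**A short shift removes the atypical part of $\xi$.** Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\ell$. Define
$$Z_0=\operatorname{conv}\{\pm P\Sigma^{-1/2}x_a:a\in\mathcal A\},\qquad Z=\{z\in Z_0:\|z\|\le w/\sqrt u\}.$$
We have $\Sigma^{-1/2}P=\Sigma_\ell^{-1/2}P$ and $Pg=\mathbb E[g\mid Pg]$. Jensen's inequality therefore gives $\mathbb E\sup_{Z_0}z^\top g\le w$.

Apply (6) to $Z$ and to the unit ball of $\ker P$, whose dimension is at most $H$. With probability at least $1-2e^{-u}$,
$$\sup_{z\in Z}z^\top\xi\le2C_0w,\qquad\|(I-P)\xi\|\le C_0(\sqrt H+\sqrt u).$$
Work on this event. Scaling any $z\in Z_0$ into $Z$ shows that $z^\top\xi\le2C_0(w+\sqrt u\|z\|)$. By the bilinear minimax theorem,
$$\min_{\|y\|\le2C_0\sqrt u}\ \max_{z\in Z_0}z^\top(\xi-y)=\max_{z\in Z_0}\big(z^\top\xi-2C_0\sqrt u\|z\|\big)\le2C_0w.$$
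Take a minimizer $y$ and set $h=Py+(I-P)\xi$. Since $\xi-h=P(\xi-y)$,
$$\|\xi-h\|_*\le2C_0w,\qquad\|h\|\le C_0(3\sqrt u+\sqrt H).\tag{7}$$

**A perturbation finds the shift.** Let $K=\{y:\|y\|_*\le2w\}$ and $B=\Sigma_\ell^{1/2}\Sigma^{-1/2}\succeq I$. Then
$$BK=\{y:\max_a|x_a^\top\Sigma_\ell^{-1/2}y|\le2w\},$$
so $\mathbb P(g\in BK)\ge1/2$ by Markov's inequality. The density of $Bg$ is everywhere at least $1/\det B\ge e^{-H/2}$ times that of $g$. Thus $\mathbb P(g\in K)\ge e^{-H/2}/2$.

Because $K$ is symmetric, (7) gives
$$\mathbb P(g\in K+h)=e^{-\|h\|^2/2}\,\mathbb E\big[\mathbf 1_K(g)\cosh(h^\top g)\big]\ge e^{-C(H+u)}.$$
The $g_i$ are independent of $\xi$. Except with probability $e^{-u}$, one of the first $\lceil ue^{C(H+u)}\rceil$ of them lies in $K+h$. By (7), it satisfies $\|g_i-\xi\|_*\le(2+2C_0)w$. Since $n_j\ge b2^j/2$, the lemma holds for a large enough $C_1$. ∎

## B Proof of Lemma 2

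Let $\mathbb E_t$ condition on everything before $x_t$ is drawn. Write $\mu(x)=x^\top\theta^*$ and $\hat r_t(x)=x^\top A_t^+x_tr_t$.

For $x$ in the menu, the exploration step ensures $xx^\top\preceq A_t/(2\eta)$. So $x$ lies in the range of $A_t$, and $v_t(x)\le1/(2\eta)$. The variable $z=\eta x^\top A_t^+x_t$ therefore satisfies
$$|z|\le\tfrac12,\qquad\mathbb E_t[z\mu(x_t)]=\eta\mu(x),\qquad\mathbb E_tz^2=\eta^2v_t(x).$$
Sub-Gaussianity and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb E_te^{\pm\eta\hat r_t(x)}\le\mathbb E_te^{\pm z\mu(x_t)+z^2/2}\le1\pm\eta\mu(x)+3\eta^2v_t(x).\tag{8}$$

Let $\rho_i\ge1/(2i^2)$ be the normalized prior weights, $G_n(i)$ the scores after $n$ rounds, and $\bar\mu_t=\sum_iq_t(i)\mu(x_{t,i})$. We establish three bounds, each failing with probability at most $e^{-u}$.

First, by (8) with the minus sign, $\exp(\eta\sum_t\mu(x_{t,i})-G_n(i))$ is a supermartingale in $n$. Markov's inequality and a union bound with weights $\rho_i$ give, for all $i$,
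$$G_n(i)\ge\eta\sum_t\mu(x_{t,i})-u-\log(1/\rho_i).\tag{9}$$

Second, put $\beta_i=3\eta^2v_t(x_{t,i})\le3/16$. Since $e^{\beta_i}\le1+2\beta_i$ and $\eta\le1/8$, (8) gives
$$\mathbb E_te^{\eta\hat r_t(x_{t,i})+\beta_i}\le1+\eta\mu(x_{t,i})+4\beta_i.$$
Also $\sum_iq_t(i)v_t(x_{t,i})\le d/(1-4\eta d)\le2d$. In conditional expectation, each round thus multiplies $\sum_i\rho_ie^{G(i)}$ by at most $\exp(\eta\bar\mu_t+24\eta^2d)$. By Markov's inequality, for all $i$,
$$G_n(i)-\log(1/\rho_i)\le\eta\sum_t\bar\mu_t+24\eta^2dn+u.\tag{10}$$

Third, $\mathbb E_t\mu(x_t)\ge\bar\mu_t-8\eta d$ and $\mu(x_t)\in[-1,1]$. The Azuma–Hoeffding inequality gives
$$\sum_t\mu(x_t)\ge\sum_t\bar\mu_t-8\eta dn-\sqrt{2nu}.\tag{11}$$
Combining (9), (10) and (11) proves the lemma. ∎

## C Proof of Theorem 3

Each round costs at most 2. Idle epochs therefore cost at most
$$2\min\{T,2d/b\}+2\min\{T,128d\Gamma\}\le4\min\{T,d/b\}+C\sqrt{dT\Gamma}.$$

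Let $J=\lfloor\log_2T\rfloor$. In each non-idle epoch $j\le J$, apply Lemmas 1 and 2 with
$$u_j=\log(20/\delta)+2\log(1+\min\{j,J-j\}),$$
and with $n$ equal to the number of rounds of that epoch up to $T$. The total failure probability is at most
$$6\sum_je^{-u_j}\le6\cdot\frac{\delta}{20}\cdot\frac{\pi^2}{3}<\delta.$$

Since $H_\ell+u_j\le\Gamma+2\log(j+1)$, the index $i$ from Lemma 1 belongs to the ensemble. Its greedy arm loses at most $2C_1w_\ell/\sqrt{b2^j}$ on every possible menu. Moreover,
$$u_j+\log(2i^2)\le C\Gamma\big(1+\log(1+J-j)\big).$$
By Lemma 2 and the choice of $\eta$, epoch $j$ costs at most
$$2C_1w_\ell\sqrt{2^j/b}+C\sqrt{d\Gamma2^j}\,\big(1+\log(1+J-j)\big).$$
Summing over $j\le J$ proves (4).

For (5), use (2), $H_{\lambda_{\mathcal B}}=0$ and $\min\{T,d/b\}\le\sqrt{Td/b}\le\sqrt{T/(b\lambda_{\mathcal B})}$. ∎

## D Proof of Theorem 4

We use a standard consequence of the data-processing inequality. For every event $E$,
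$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{12}$$

**The graphs.** Put $\gamma=\sqrt{d\lambda}\le1$. Any finite set $\mathcal X$ of unit vectors extends to a graph as follows.

- For each $x\in\mathcal X$, attach two arms $\pm x$ to key-term $0$.
- For each $k\in[d]$, attach two arms $\gamma e_k\pm\sqrt{1-\gamma^2}\,e_{k+1}$ to key-term $k$, with $e_{d+1}=e_1$.

All these weights are 1, so $\tilde x_0=0$ and $\tilde x_k=\gamma e_k$. The graph has $2|\mathcal X|+2d$ arms, and its only barycentric spanner has $\lambda_{\mathcal B}=\lambda$. Only arms of $\mathcal X$ will be offered. Rewards will be Bernoulli, and answers will have $\mathcal N(0,1)$ noise.

Parts 1 and 2 follow from the next proposition, which is proved in Appendix E.

**Proposition 6.** There is $c_0\in(0,e^{-100}]$ such that the following holds for all large $d$ and all $T\ge d^2$. Let $1\le m\le d^{1/4}$ be an integer, and let $p$ be the largest power of two with $5mp^3+2\le d$. Suppose that
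$$8p\le D\le c_0p^4,\qquad b\lambda D\le c_0\log(p^4/D).\tag{13}$$
Then there is a graph as above, with at most $d^{5m}$ arms, on which every agent has $\mathbb P(R(T)\ge\sqrt{mDT}/50)\ge1/2$ for some $\theta^*$ and some menu rule.

For large $d$, the choice of $p$ implies
$$d/50\le mp^3\le d/5,\qquad p\ge d^{1/4}/4.\tag{14}$$

**Part 1.** Take $m=1$ and $D=c_0\min\{1/(b\lambda),p^4\}$. Since $1/(b\lambda)\ge d$, condition (13) holds for large $d$. The claim follows from $p^4\ge(d/50)^{4/3}$.

**Part 2.** Take
$$m=\Big\lfloor\frac{\log N}{5\log d}\Big\rfloor,\qquad D=\frac{c_0\varepsilon\log d}{3b\lambda}.$$
The hypotheses give $1\le m\le d^{1/4}$. By (14) and $m^{4/3}\log d\le(\log N)^{4/3}$,
$$\frac{p^4}D\ge\frac{d^{1/3}\,bd\lambda}{(\log N)^{4/3}}\ge d^{\varepsilon/3}.$$
So (13) holds once $d$ is large in terms of $\varepsilon$. The claim follows from $mD\ge c_0\varepsilon\log N/(30b\lambda)$.

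**Part 3.** For $\delta\ge1/16$ this follows from part 1, so let $\delta<1/16$. In every round, offer the arms $x_k=\frac23e_1+\frac{\sqrt5}3e_k$ for $2\le k\le d$. Let $\theta^0=\frac34e_1$ and $\theta^k=\theta^0+\Delta e_k$, where
$$\Delta^2=\min\{1/16,\ d\log(1/\delta)/(48T)\}.$$

Let $n_k$ count the pulls of $x_k$ and the questions on key-term $k$. Under $\theta^0$, some $k$ has $\mathbb E_0n_k\le4T/d$. For $d\ge16$, the event $E=\{n_k\le T/2\}$ then has $\mathbb P_0(E)\ge1/2$.

Each counted observation contributes at most $3\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$, and the others contribute nothing. By (12),
$$\mathbb P_k(E)\ge\tfrac14e^{-24T\Delta^2/d}\ge\sqrt\delta/4>\delta.$$
On $E$, the regret under $\theta^k$ is at least $T\Delta/3$. ∎

## E Proof of Proposition 6

The construction has $m$ copies and $p$ phases. In each phase, each copy hides one good option among $p^3$ nearly orthogonal vectors. Their small inner products would reveal the good option. We cancel these inner products using pairs of coordinates that the agent cannot learn accurately.

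We first analyze an auxiliary Gaussian experiment and then transfer the result to the actual model. Throughout, $c_0$ is sufficiently small and $d$ is sufficiently large. Set
$$\Delta=\sqrt{D/T},\qquad\tau=\frac{20\Delta}p,\qquad\sigma^2=32p\tau^2=\frac{12800\Delta^2}p,\qquad\alpha=\frac1{\sqrt{2\pi}}.$$
Each phase has $n=\lfloor T/p\rfloor$ rounds. Put $n_0=\lceil\Delta^{-2}\rceil$. From (13), (14) and $T\ge d^2$,
$$mD\le c_0d^{4/3},\qquad m\Delta^2\le c_0d^{-2/3},\qquad n_0\le2T/D\le n/2.\tag{15}$$

### Step 1: The prior

Let $\mathcal F$ be the set of the $p^3$ polynomials of degree at most two over the field $\mathbb F_p$. We call them *labels*. Let $(h_y)_{y\in\mathbb F_p}$ be the rows of a $p\times p$ Hadamard matrix, and set
$$\phi_f=p^{-1}(h_{f(x)})_{x\in\mathbb F_p}\in\mathbb R^{p^2}.$$
Each $\phi_f$ is a unit vector with entries $\pm1/p$. Distinct labels agree at no more than two points, so
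$$0\le\phi_f^\top\phi_{f'}\le2/p\qquad(f\ne f').$$

Reserve coordinates 1 and 2. Give each copy $i\in[m]$ its own $p$ *blocks* of $p^2$ coordinates, indexed $(i,j)$ for $j\in[p]$, and its own $2p^3$ *pairs* of coordinates. This uses $5mp^3+2\le d$ coordinates.

Let $\theta^*=\frac34e_1+\vartheta$, where $\vartheta$ has the following independent parts and is zero elsewhere:

- On block $(i,j)$ it equals $\Delta\phi_{F_{ij}}$, with $F_{ij}$ uniform on $\mathcal F$.
- On each pair it equals a vector $\omega\sim\mathcal N(0,\sigma^2I_2)$.

### Step 2: The menus

For each pair the environment keeps a state $(\bar\omega,S)$, initially $(0,\sigma^2I_2)$. A pair is *fresh* if $\operatorname{tr}S^{-1}\le3/\sigma^2$.

At the start of phase $j$, the environment treats each copy $i$ as follows. It assigns the first $p^3$ fresh pairs to the labels, in a fixed order. Step 3 shows that enough fresh pairs exist and that they satisfy $S\succ\tau^2I$. Write $\omega_f$ and $(\bar\omega_f,S_f)$ for the value and the state, at this moment, of the pair assigned to $f$.

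Independently for each $f$, the environment *splits* the pair. That is, it draws $\zeta_f$ from its conditional law given $\omega_f$ in the model where
$$\zeta_f\sim\mathcal N(0,\tau^2I)\quad\text{and}\quad\omega_f-\zeta_f\sim\mathcal N(\bar\omega_f,S_f-\tau^2I)\quad\text{are independent}.\tag{16}$$
The state of the pair becomes $(\bar\omega_f+\zeta_f,S_f-\tau^2I)$.

Call $f$ *active* if $\tau/10\le\|\zeta_f\|\le4\tau$. Define the leak
$$L_f=\Delta\,\phi_f^\top\phi_{F_{ij}}\mathbf 1\{f\ne F_{ij}\}\in[0,\tau/10].$$
For active $f$, let $s_f$ be $\zeta_f/\|\zeta_f\|$ rotated counterclockwise by $\arccos(-L_f/\|\zeta_f\|)$. Then $s_f^\top\zeta_f=-L_f$.

For active $f$, let $z_{if}\in\mathbb R^d$ equal $\phi_f$ on block $(i,j)$, $s_f$ on the assigned pair, and zero elsewhere. Put $o_{if}=s_f^\top\bar\omega_f$. For inactive $f$, put $z_{if}=0$ and $o_{if}=0$. Define $\mu_{if}=z_{if}^\top\vartheta-o_{if}$. For active $f$,
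$$\begin{aligned}\mu_{if}&=\Delta\phi_f^\top\phi_{F_{ij}}+s_f^\top(\omega_f-\bar\omega_f)\\&=\Delta\mathbf 1\{f=F_{ij}\}+s_f^\top(\omega_f-\zeta_f-\bar\omega_f).\end{aligned}\tag{17}$$
The second line is the cancellation on which the proof rests.

To obtain a finite catalog, we round. Fix $4d$ equally spaced points on the unit circle. Let $\bar z_{if}$ be $z_{if}$ with $s_f$ replaced by the nearest such point, which moves it by at most $1/d$. For a tuple $(f_1,\dots,f_m)$, let $\bar o$ be the point nearest to $m^{-1/2}\sum_io_{if_i}$ in the grid $\{k\sqrt m\Delta/d:k\in\mathbb Z,\ |k|\le d\}$.

Throughout phase $j$, the menu contains one arm for each tuple:
$$x=\tfrac43\big(\tfrac12-\alpha\bar o\big)e_1+\beta e_2+\frac\alpha{\sqrt m}\sum_i\bar z_{if_i}.\tag{18}$$
Here $\beta\ge0$ makes $\|x\|=1$. This is possible because $|\bar o|\le0.1$, so the other terms have squared norm at most $0.52+1/\pi<1$.

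Tuples that give the same arm differ only in inactive labels. We read a choice of that arm as a choice of the first such tuple.

The set $\mathcal X$ of all possible vectors (18) is fixed in advance, and
$$|\mathcal X|\le p\,(2d+1)\,(p^3\cdot2p^3\cdot4d+1)^m\le p(2d+1)d^{3m}.$$
The resulting graph has at most $d^{3m+2}\le d^{5m}$ arms.

### Step 3: The Gaussian experiment

In this experiment, a choice of $(f_1,\dots,f_m)$ generates independent latent variables $y_i\sim\mathcal N(\mu_{if_i},1)$. The agent receives the reward $\mathbf 1\{\sum_iy_i>0\}$. Answers follow the actual model. Let $\mathbb P$ be the law of this experiment, including the prior.

Two kinds of observation involve a pair: the latent variable of an active label, and an answer about one of the pair's coordinates. Each has the form $y=a^\top\omega+a_0+\mathcal N(0,1)$ with $\|a\|\le1$, where $a_0$ is determined by the hidden labels and the offsets $o_{if}$. After such an observation, the environment adds $aa^\top$ to $S^{-1}$ and $a(y-a_0)$ to $S^{-1}\bar\omega$.

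**Enough pairs stay fresh.** The matrix $S^{-1}$ only increases, so $S\preceq\sigma^2I$. Hence a fresh pair has $S\succeq(\sigma^2/2)I\succeq2\tau^2I$. For $s\ge\sigma^2/2$,
$$\frac1{s-\tau^2}-\frac1s\le\frac{2\tau^2}{s^2}\le\frac{8\tau^2}{\sigma^4}.$$
So a split raises $\operatorname{tr}S^{-1}$ by at most $16\tau^2/\sigma^4$.

A copy undergoes at most $p^4$ splits and $2T$ observations. The total increase of these traces over its pairs is therefore at most
$$\frac{16p^4\tau^2}{\sigma^4}+2T=\frac{p^3}{2\sigma^2}+2T\le\frac{p^3}{\sigma^2},$$
where we used $51200D\le p^4$. Each non-fresh pair accounts for more than $1/\sigma^2$ of this increase. By induction, at least $p^3$ pairs of each copy are fresh at the start of every phase, on every sample path.

**The states are posteriors.** Let the *record* consist of all the $F_{ij}$, the agent's random seed, and all splits $\zeta$, latent variables and answers generated so far. Given the record, the pairs are independent, with laws $\mathcal N(\bar\omega,S)$.

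This follows by induction. The menus, the agent's choices, and each $(a,a_0)$ are functions of the record. Each observation involves at most one pair, and its update is the Gaussian Bayes rule. The update after a split is the Bayes rule for (16).

Consequently, (16) is the true law given the record at the start of the phase. In particular, each label, including $F_{ij}$, is inactive with probability $1-e^{-1/200}+e^{-8}<0.01$.

### Step 4: The good labels are rarely found

Fix $(i,j)$ and write $F=F_{ij}$. Let $E_{ij}$ be the event that the agent chooses $F$ in copy $i$ more than $n_0$ times during phase $j$.

Define $\mathbb Q$ by running the same experiment through phase $j$ with three changes:

- Answers about block $(i,j)$ have mean zero at all times.
- During phase $j$, answers about the pair of an active label $f$ of copy $i$ use $\omega_f-\zeta_f$ in place of $\omega_f$.
- During phase $j$, the mean of $y_i$ omits the term $\Delta\mathbf 1\{f=F\}$ in the second line of (17).

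We claim that under $\mathbb Q$, the agent's choices are independent of $F$.

Let $\mathcal L$ be the record just before phase $j$, with $F$ removed. No earlier step uses $F$, so $F$ is independent of $\mathcal L$. The posterior statement of Step 3 still holds at this time, and the states are functions of $\mathcal L$.

Let $Y$ collect the following variables of phase $j$:

- the residuals $\omega-\zeta$ of all pairs, with $\zeta=0$ for pairs not split in this phase;
- the splits of the other copies;
- for each label $f$ of copy $i$, whether it is active, together with $s_f$ if it is and $\zeta_f$ if it is not.

Given $(\mathcal L,F)$, the splits are independent $\mathcal N(0,\tau^2I)$ vectors. They are independent of the residuals, whose law depends only on $\mathcal L$. The direction of $\zeta_f$ is uniform and independent of its length. Therefore $s_f$ is uniform on the circle, whatever the values of $\|\zeta_f\|$ and $L_f$.

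The conditional law of $Y$ thus does not depend on $F$, so $F$ is independent of $(\mathcal L,Y)$. By (17) and the three changes, every menu, answer and reward in phase $j$ under $\mathbb Q$ is a function of $(\mathcal L,Y)$ and new independent noise. This proves the claim.

At most $n/n_0$ labels can be chosen more than $n_0$ times, so
$$\mathbb Q(E_{ij})\le\frac n{n_0p^3}\le\frac D{p^4}.\tag{19}$$

Now compare $\mathbb P$ and $\mathbb Q$ on the full process, including all hidden variables. Stop at the end of phase $j$ or, if earlier, when $F$ is chosen in copy $i$ for the $(n_0+1)$-th time in that phase, before the latent variables are drawn. The stopped process determines $E_{ij}$. The three changes contribute as follows to the chain rule for KL:

- A block answer contributes $\gamma^2\Delta^2/(2p^2)$.
- An answer about an active pair contributes at most $\gamma^2(4\tau)^2/2=3200\gamma^2\Delta^2/p^2$.
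- The latent variables contribute at most $n_0\Delta^2/2\le1$ in total.

Let $M_{ij}$ count the questions of the first two types. Each question counts for at most one $(i,j)$, so $\sum_{i,j}M_{ij}\le bT$. By (14), the average of the $mp$ divergences is at most
$$1+\frac{3200\gamma^2\Delta^2\,bT}{mp^3}\le1+160000\,b\lambda D.$$
Combining this with (12), (13) and (19) gives
$$\frac1{mp}\sum_{i,j}\mathbb P(E_{ij})\le\frac{2+160000\,b\lambda D}{\log(p^4/D)}\le0.04.$$

Call $(i,j)$ *missed* if $F_{ij}$ is active and $E_{ij}$ fails. The expected fraction of indices that are not missed is at most $0.05$. By Markov's inequality, at least $mp/2$ indices are missed with probability at least $0.9$.

### Step 5: Missed labels cause regret

Let $\mathcal G$ be the event that all of the following hold:

- $\|\vartheta\|\le1/2$;
- every pair has $\|\omega\|\le\Delta/8$;
- every assignment, in every phase, has $\|\omega_f-\bar\omega_f\|\le\Delta/8$.

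For the first condition,
$$\mathbb E\|\vartheta\|^2=mp\Delta^2+4mp^3\sigma^2\le51201\,c_0\,mp^6/T\le51201\,c_0.$$
The other conditions concern at most $d^2$ vectors. Each is conditionally a centered planar Gaussian with covariance at most $\sigma^2I$. Its norm exceeds $\Delta/8$ with probability at most $e^{-\Delta^2/(128\sigma^2)}=e^{-cp}$. Markov's inequality, a union bound and (14) give $\mathbb P(\mathcal G)\ge0.98$.

For a tuple, put $\mu=m^{-1/2}\sum_i\mu_{if_i}$. On $\mathcal G$ we have $\|\bar\omega_f\|\le\Delta/4$, so the offset lies within the range of its grid. The arm (18) then satisfies
$$\big|x^\top\theta^*-\tfrac12-\alpha\mu\big|\le\alpha\sqrt m\Delta/d,\qquad|\mu|\le2\sqrt m\Delta.\tag{20}$$

On $\mathcal G$, the first line of (17) shows that an active $F_{ij}$ has mean at least $7\Delta/8$. Every other label has mean at most $2\Delta/p+\Delta/8\le\Delta/4$. By (15), a missed index has at least $n/2$ rounds in which another label is chosen.

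The menu contains every tuple, so regret measured in $\mu$ adds across copies. If $\mathcal G$ holds and at least $mp/2$ indices are missed, then (20) and $np\ge T/2$ give
$$R(T)\ge\alpha\Big(\frac1{\sqrt m}\cdot\frac{mp}2\cdot\frac n2\cdot\frac\Delta2-\frac{2T\sqrt m\Delta}d\Big)\ge\frac{\sqrt{mDT}}{50}.\tag{21}$$
These two conditions hold together with $\mathbb P$-probability at least $0.88$.

### Step 6: Transfer to exactly linear rewards

The actual environment uses the same menus, splits and state updates. It draws each reward from $\mathrm{Bernoulli}(x^\top\theta^*)$. It then privately draws $(y_i)$ from their Gaussian law, conditioned on $\mathbf 1\{\sum_iy_i>0\}$ being equal to that reward.

The environment can check each condition of $\mathcal G$ before announcing the affected menu. If a condition fails, or once phase $p$ ends, it offers only the arm $\frac23e_1+\frac{\sqrt5}3e_2\in\mathcal X$, whose mean is $1/2$. By (15) and (20), every offered arm has mean in $[0.3,0.7]$. For each $\theta^*$ with $\|\vartheta\|\le1/2$, we have $\|\theta^*\|\le1$, and this is a valid instance of Section 3.

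Stop both processes at the first failure of $\mathcal G$ or at the end of phase $p$. Until then, they differ only in the mean of the binary reward. In the Gaussian experiment this mean is $\Phi(\mu)$, where $\Phi$ is the standard normal distribution function.

Since $|\Phi(\mu)-\frac12-\alpha\mu|\le|\mu|^3/8$, (15) and (20) give
$$|\Phi(\mu)-x^\top\theta^*|\le\sqrt m\Delta\,(1/d+m\Delta^2)\le2\sqrt m\Delta\,d^{-2/3}.$$
Bernoulli distributions with means $a$ and $a'\in[0.3,0.7]$ have divergence at most $5(a-a')^2$. The stopped processes therefore have divergence at most $20mDd^{-4/3}\le20c_0$. By Pinsker's inequality, their total variation distance is below $0.01$.

Thus, in the actual process, $\mathcal G$ and (21) hold together with probability at least $0.87$, averaged over the prior. Since $\mathcal G$ forces $\|\vartheta\|\le1/2$, some fixed $\theta^*$ with $\|\theta^*\|\le1$ satisfies (21) with probability at least $1/2$. ∎
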